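\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\lp}{{\hat\lambda_m}}
\newcommand{\lemp}{{\hat\lambda_{m,n}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Exact Minimax Rates for Nonparticipating Clients\\ in Deep Federated Regression}
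\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated model is trained on $m$ clients with $n$ observations each, and is then used by clients that took no part in training. For a $\beta$-H\"older regression function and covariates in $[0,1]^d$ of entropic dimension less than $s$, Chakraborty and Bartlett bounded the error on such clients by $(mn)^{-2\beta/(2\beta+s)}+\Delta m^{-2\beta/(2\beta+s)}$, up to logarithms, where $\Delta$ measures heterogeneity. They left optimality open. We determine the minimax risk up to constants, simultaneously in $m$, $n$ and the heterogeneity level, measured by either Kullback--Leibler divergence or total variation. At any fixed level, the exponent $2\beta/(2\beta+s)$ of the second term improves to
\[
\min\Big\{1,\ \frac{2\beta}{s},\ \frac{2\beta}{2\beta+s}\Big(1+\frac sd\Big)\Big\},
\]
and to $\min\{1,2\beta/s\}$ when the support itself is $s$-dimensional. The rate is attained, with no logarithmic loss, by penalized least squares over deep ReLU networks with scale-dependent bounds on the output weights. The estimator needs neither the intrinsic dimension nor the heterogeneity level.
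\end{abstract}

\section{Introduction}

In federated learning, a shared model is fitted to data held by many clients \citep{mcmahan}. Typically only a small part of the client population contributes to training, so the model must generalize to new clients as well as to new observations. The loss due to the first requirement is known as the participation gap \citep{yuan}.

Theoretical work on this gap uses two-stage sampling: clients are drawn from a population, and observations are drawn from each client \citep{hu,wang}. \citet{cb} brought this model to nonparametric regression with deep networks. They assume a $\beta$-H\"older target and take $s$ larger than the $2\beta$-entropic dimension of the covariate law $\lambda$. Their main theorem bounds the squared error on nonparticipating clients by
\begin{equation}\label{old}
(mn)^{-\frac{2\beta}{2\beta+s}}+\Delta\, m^{-\frac{2\beta}{2\beta+s}},\qquad \Delta=\|\KL(\lambda_\theta,\lambda)\|_{\psi_1}\wedge1,
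\end{equation}
up to logarithmic factors. Here $\lambda_\theta$ is the covariate law of a random client. They pose minimax optimality in $m$ and $n$ as an open problem, along with the treatment of other divergences such as total variation.

The second term of \eqref{old} is the rate for $m$ noisy observations. However, the clients share one regression function, so sampling them adds no noise to the responses. It only leaves parts of the covariate space unobserved. The error on those parts is an extrapolation error, and we show that it is polynomially smaller.

\paragraph{Contributions}
\begin{itemize}
\item We construct a deep ReLU estimator whose risk on nonparticipating clients is at most a constant times $(mn)^{-2\beta/(2\beta+s)}+\Phi$, for an explicit $\Phi$ (Theorem~\ref{main}). In the setting of \eqref{old}, at fixed heterogeneity and for $s\ne2\beta$,
\[
\Phi\asymp \frac1m+\frac{m^{-2\beta/s}}{\log(em)}+m^{-\frac{2\beta}{2\beta+s}(1+\frac sd)}.
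\]
\item We prove a matching lower bound for all $m$ and $n$ and every heterogeneity level (Theorem~\ref{lower}). Both bounds cover KL divergence and total variation, and a scale of dimension conditions ranging from the entropic to the Minkowski dimension.
\item The upper bound rests on a norm comparison that holds uniformly over the H\"older ball (Proposition~\ref{transfer}). It applies to any training method whose output stays near that ball.
\end{itemize}

\paragraph{Organization} Sections~\ref{background} and~\ref{setup} fix the notation, the model and the estimator. Section~\ref{concept} motivates the rate through examples. Section~\ref{results} states the results and relates them to earlier work. Section~\ref{proofs} derives them from lemmata proved in the appendix, and Section~\ref{discussion} concludes.

\section{Background}\label{background}

\subsection{Notations and Definitions}

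Let $\cX=[0,1]^d$ with the $\ell_\infty$ metric. We write $\|g\|_\mu$ for the $L_2(\mu)$ norm of a function and $\|Z\|_p=(\E|Z|^p)^{1/p}$, $p\ge1$, for a random variable. Also $\|Z\|_{\psi_1}=\inf\{t>0:\E e^{|Z|/t}\le2\}$ and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on the parameters $d,\beta,C,s,\alpha,A,\sigma,\kappa$ introduced below. In particular, they do not depend on $m$, $n$ or the heterogeneity level.

\begin{definition}[H\"older ball]
$\sH^\beta(C)$ consists of the functions on $\cX$ whose partial derivatives of order less than $\beta$ are bounded by $C$, and whose derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C$.
\end{definition}

For integer $\beta$, the results also hold if bounded derivatives of order $\beta$ are required, since the functions in our lower bounds have them.

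\begin{definition}[Networks]
$\mathcal{RN}(L,W,B,R)$ is the set of ReLU networks with depth at most $L$ and at most $W$ nonzero parameters, each of magnitude at most $B$, whose output on $\cX$ is bounded by $R$.
\end{definition}

\subsection{Intrinsic Dimension}

Let $\sN_\epsilon(\mu,\zeta)$ be the least number of closed $\epsilon$-balls whose union has $\mu$-measure at least $1-\zeta$.

\begin{definition}[Entropic dimension, \citealp{cbgan}]
For $\alpha>0$,
\[
\bar d_\alpha(\mu)=\limsup_{\epsilon\downarrow0}\frac{\log\sN_\epsilon(\mu,\epsilon^\alpha)}{\log(1/\epsilon)}.
\]
\end{definition}

We allow $\alpha=\infty$, with $\epsilon^\infty=0$. This gives the upper Minkowski dimension of the support. For finite $\alpha$, a small amount of mass may lie anywhere in the cube, and this will affect the rate.

\section{Problem Setup}\label{setup}

We use the model of \citet{cb}. For $i\le m$ and $j\le n$,
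\[
\theta_i\overset{\rm iid}{\sim}\pi,\qquad x_{ij}\mid\theta_1,\dots,\theta_m\overset{\rm ind}{\sim}\lambda_{\theta_i},\qquad y_{ij}=f_0(x_{ij})+\varepsilon_{ij}.
\]
Each $\lambda_\theta$ is a law on $\cX$. The errors are i.i.d., centered, sub-Gaussian with variance proxy $\sigma^2>0$, and independent of the $\theta_i$ and $x_{ij}$. Put $N=mn$ and
\[
\lambda=\int\lambda_\theta\,d\pi(\theta),\qquad \lp=\frac1m\sum_i\lambda_{\theta_i},\qquad \lemp=\frac1N\sum_{i,j}\delta_{x_{ij}}.
\]
The excess risk of $\hat f$ is $\|\hat f-f_0\|_\lp^2$ on participating clients and $\|\hat f-f_0\|_\lambda^2$ on nonparticipating clients.

\paragraph{A multiscale class} A \emph{node} of level $k\ge0$ is a pair $v=(k,z)$ with $z\in\{0,\dots,2^k\}^d$. For $k\ge1$ its parent is $(k-1,\lfloor z/2\rfloor)$. For multi-indices $|\nu|<\beta$, set
\[
\phi_\nu(x)=x^\nu\prod_{l=1}^d(1-|x_l|)_+,\qquad \phi_{v,\nu}(x)=\phi_\nu(2^kx-z).
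\]
On $\cX$, the function $\phi_{v,\nu}$ vanishes outside $I_v=\{x\in\cX:\|2^kx-z\|_\infty<1\}$. The set $I_v$ is contained in that of the parent, and each point lies in at most $2^d$ such sets per level. Define
\[
\cG(b)=\Big\{\sum_{v=(k,z)}\ \sum_{|\nu|<\beta}a_{v,\nu}\phi_{v,\nu}:\ |a_{v,\nu}|\le b2^{-k\beta}\Big\}.
\]
We fix $b=b(d,\beta,C)$ such that $\sH^\beta(C)\subseteq\cG(b)$; see Lemma~\ref{expansion}.

\paragraph{The estimator} Let $J=\lceil\log_2(2N)/(2\beta)\rceil$. A \emph{tree} is a set of nodes of level at most $J$ that is closed under taking parents. By Lemma~\ref{mult}, there are ReLU networks $\tilde\phi_\nu$ with bounded width, bounded weights and depth $O(\log 2N)$ such that $\|\tilde\phi_\nu-\phi_\nu\|_\infty\le2^{-Jd}/N$. For a tree $T$, let
\[
\cF_T=\Big\{x\mapsto\sum_{v=(k,z)\in T}\ \sum_{|\nu|<\beta}a_{v,\nu}\tilde\phi_\nu(2^kx-z):\ |a_{v,\nu}|\le b2^{-k\beta}\Big\}.
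\]
Then $\cF_T\subseteq\mathcal{RN}(L,W,B,R)$ with $L\lesssim\log2N$, $W\lesssim|T|\log2N$, $\log B\lesssim\log 2N$ and $R\lesssim1$. Since $|T|\lesssim2^{Jd}$, every $f\in\cF_T$ satisfies
\begin{equation}\label{near}
\inf_{g\in\cG(b)}\|f-g\|_\infty\le c_*/N
\end{equation}
for a constant $c_*$. Our estimator is any measurable solution of
\begin{equation}\label{erm}
(\hat T,\hat f)\in\mathop{\rm argmin}_{T,\ f\in\cF_T}\ \sum_{i,j}(y_{ij}-f(x_{ij}))^2+\kappa|T|.
\end{equation}
Here $\kappa\ge8c_0\sigma^2$ is fixed, and $c_0=c_0(d,\beta)$ is specified in the proof of Lemma~\ref{oracle}. The procedure uses only $d,\beta,C$ and $\sigma$.

\section{A Proof of Concept}\label{concept}

Three examples suggest the form of the rate. They serve as motivation only. Think of $n$ as very large, so that $f_0$ is known wherever a participating client has mass.

First, let each client sit at a single uniformly random point of an $s$-dimensional face of $\cX$. The learner sees $m$ exact values of $f_0$, spaced about $m^{-1/s}$ apart. Interpolating them gives squared error $m^{-2\beta/s}$.

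Second, let a fraction $1/m$ of the clients have mass at an isolated point. With constant probability none of them participates, which costs $1/m$.

Third, spread $K$ such points over the whole cube, $K^{-1/d}$ apart. They cost $(K/m)K^{-2\beta/d}$. A $2\beta$-entropic dimension of $s$ permits this as long as their total mass $K/m$ is at most $K^{-2\beta/s}$. The largest such $K$ gives the exponent $\frac{2\beta}{2\beta+s}(1+\frac sd)$.

We shall see that these mechanisms determine the minimax risk.

\section{Main Results and Inference}\label{results}

\begin{assumption}\label{a1}
$f_0\in\sH^\beta(C)$, where $\beta,C>0$.
\end{assumption}

\begin{assumption}\label{a2}
$\sN_\epsilon(\lambda,\epsilon^\alpha)\le A\epsilon^{-s}$ for all $\epsilon\in(0,1)$, where $s\in(0,d]$ and $\alpha\in[2\beta,\infty]$.
\end{assumption}

Assumption~\ref{a2} holds for some $A$ whenever $s>\bar d_\alpha(\lambda)$, and always when $s=d$. Thus $\alpha=2\beta$ is the setting of \citet{cb}. We treat two divergences together by letting
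\[
\big(\varrho(\theta),\ \ell\big)=\big(\KL(\lambda_\theta,\lambda),\ \log(em)\big)\qquad\text{or}\qquad\big(\varrho(\theta),\ \ell\big)=\big(\TV(\lambda_\theta,\lambda),\ 1\big).
\]

\begin{assumption}\label{a3}
$\|\varrho(\theta)\|_{\psi_1}\le D$ for $\theta\sim\pi$, where $D\in[0,\infty]$.
\end{assumption}

The choice $D=\infty$ imposes no restriction. For real $K\ge1$, define
\[
\omega(K)=\frac{K\wedge m}{m}\,\min\Big\{1,\ \frac D\ell\log\frac{em}{K\wedge m}\Big\}.
\]
This is the order of the mass that a population can place on $K$ points, each likely to be missed by the participants. Let
\[
K_*=\max\{K\in[1,m]:\omega(K)\le K^{-\alpha/s}\}\quad\text{if }\alpha<\infty,\qquad K_*=1\quad\text{if }\alpha=\infty.
\]
The two parts of the rate are $\Psi=(mn)^{-2\beta/(2\beta+s)}$ and
\begin{equation}\label{Phi}
\Phi=\omega(1)\big(1+\one\{s=2\beta<d\}\log m\big)+m^{-2\beta/s}\omega(m)+K_*^{-2\beta/d}\omega(K_*).
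\end{equation}
The following theorems hold for all $m,n\ge1$.

\begin{theorem}[Participating clients]\label{part}
Under Assumptions~\ref{a1}--\ref{a3}, the estimator \eqref{erm} satisfies
\[
\E\|\hat f-f_0\|_\lp^2\lesssim\Psi,\qquad \E|\hat T|\lesssim(mn)^{s/(2\beta+s)}.
\]
For $u\ge1$, we have $\|\hat f-f_0\|_\lp^2\lesssim\Psi+u/N+u\,\omega(1)$ with probability at least $1-e^{-u}$.
\end{theorem}

\begin{theorem}[Nonparticipating clients]\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, the estimator \eqref{erm} satisfies
\[
\E\|\hat f-f_0\|_\lambda^2\lesssim\Psi+\Phi.
\]
For $1\le u\le m^{s/(2\beta+s)}$, with probability at least $1-3e^{-u}$,
\[
\|\hat f-f_0\|_\lambda^2\lesssim\Psi+\Phi+\omega(1)\big(u+\one\{d=2\beta\}\log m\big).
\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{lower}
Let $A\ge2^{d+1}$ and let the errors be $N(0,\sigma^2)$. Then
\[
\inf_{\tilde f}\ \sup\ \E\|\tilde f-f_0\|_\lambda^2\gtrsim\Psi+\Phi,
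\]
where the infimum is over all estimators and the supremum is over all instances satisfying Assumptions~\ref{a1}--\ref{a3}. In the KL case, for $1\le u\le m$ and any estimator, there is also an instance on which $\|\tilde f-f_0\|_\lambda^2\gtrsim u\,\omega(1)$ with probability at least $e^{-u}/2$.
\end{theorem}

Hence the minimax risk is of exact order $\Psi+\Phi$.

\paragraph{Comparison with Prior Art}
The closest result is \eqref{old}. In the KL case, write $\Delta=D\wedge1$, so that $\omega(1)=\Delta/m$. For each fixed heterogeneous population, Theorem~\ref{main} improves the client term of \eqref{old} by a power of $m$ (Corollary~\ref{explicit}). This holds in expectation, and with failure probability any fixed negative power of $m$. The old client term reappears only as the deviation $u\,\omega(1)$ at $u=m^{s/(2\beta+s)}$, the confidence level used by \citet{cb}. Theorem~\ref{lower} shows that it is unavoidable there. Theorem~\ref{part} also removes the logarithms from their bound for participating clients in terms of $\bar d_{2\beta}(\lambda)$.

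The linear factor $\Delta$ in \eqref{old} cannot hold uniformly over the class. Take $\alpha=2\beta$, $d>2\beta+s$ and $D=m^{-2\beta/s}$. Then $K_*=m$ and $\Phi\ge\Delta m^{-2\beta/d}/\log(em)$, which exceeds $\Delta m^{-2\beta/(2\beta+s)}$ by a power of $m$. Before its last step, the proof of \citet{cb} has the client term $(\Delta/m)^{2\beta/(2\beta+s)}$. Our $\Phi$ is never of larger order than this, because $\omega(m)\le\Delta$ and $\omega(K_*)\le\min\{K_*\Delta/m,K_*^{-2\beta/s}\}$. Their concentration lemma for the KL term also assumes that $d\lambda_\theta/d\lambda$ is bounded, which we do not need.

For repeated measurements, \citet{yan} and \citet{li} obtain the rate $m^{-1}+(mn)^{-2\beta/(2\beta+d)}$ up to logarithms. There the units share a covariate law and have random mean functions, so the coverage problem does not arise. Work on covariate shift \citep{shz,zam,xu} treats given source and target laws, whereas our source $\lp$ is random and may be singular to the target. \citet{jiang} study inference on a client's gain from federated kernel regression. The exponent $2\beta/s$ itself is familiar from nearest neighbor distances \citep{kp} and from noiseless recovery at random points \citep{kk,kns}.

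\paragraph{Implications of the Main Results}

\begin{corollary}\label{explicit}
Consider the KL case with a fixed $D\in(0,\infty)$, and let constants depend on $D$. Put $\Lambda=1+\one\{s=2\beta<d\}\log m$. In the setting of Theorem~\ref{lower}, the minimax risk is of order
\begin{align*}
&(mn)^{-\frac{2\beta}{2\beta+s}}+\frac\Lambda m+\frac{m^{-2\beta/s}}{\log(em)}+m^{-\frac{2\beta}{2\beta+s}(1+\frac sd)}&&\text{if }\alpha=2\beta,\\
&(mn)^{-\frac{2\beta}{2\beta+s}}+\frac\Lambda m+\frac{m^{-2\beta/s}}{\log(em)}&&\text{if }\alpha=\infty.
\end{align*}
\end{corollary}

The second upper bound applies to covariates on a compact $s$-dimensional smooth submanifold. For $\beta=2$ and $s=3$, for instance, the client term falls from $m^{-4/7}$ to $m^{-1}$. At fixed $\Delta>0$, increasing $n$ does not improve the order of \eqref{old}. In fact, the rate $\Psi$ for $mn$ independent observations persists until $n$ is a positive power of $m$. The two lines also show that the entropic and Minkowski conditions, which give the same pooled rate, can give different client terms.

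The client term is unchanged if all the weights are trained, provided that \eqref{near} is imposed.

\begin{corollary}\label{full}
Take $L,\log B\asymp\log2N$, $W\asymp N^{s/(2\beta+s)}\log2N$ and $R\asymp1$, with sufficiently large constants. Let $\tilde f$ be the least squares estimator over the members of $\mathcal{RN}(L,W,B,R)$ that satisfy \eqref{near}. Under Assumptions~\ref{a1}--\ref{a3},
\[
\E\|\tilde f-f_0\|_\lambda^2\lesssim\Psi\log^3(2N)+\Phi.
\]
\end{corollary}

\section{Proof of the Main Results}\label{proofs}

We first bound the error under $\lemp$, and then pass to $\lp$ and to $\lambda$. The first step is a standard model selection argument \citep{bbm}; for the use of trees see \citet{donoho} and \citet{binev}.

\begin{lemma}\label{oracle}
Fix a tree $T^*$ and $f^*\in\cF_{T^*}$. There is a random variable $\xi\ge0$ with $\|\xi\|_p\lesssim p$ such that
\[
\|\hat f-f_0\|_\lemp^2+|\hat T|/N\lesssim\|f^*-f_0\|_\lemp^2+(|T^*|+\xi)/N.
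\]
\end{lemma}

\subsection{Generalization Gap}

We compare two norms through the level sets of the error. The set where the error is large can be described coarsely. Fine descriptions are needed only for small errors, which carry little weight. The entropy count below follows \citet{kt}.

\begin{lemma}[Level sets]\label{layers}
Let Assumption~\ref{a2} hold, let $K\ge1$ and put $k_0=\lfloor d^{-1}\log_2K\rfloor$. There are a Borel set $S$ and finite families $\cA_k$, $k\ge0$, of Borel sets, all deterministic, with the following properties.
\begin{enumerate}
\item[(a)] $\lambda(S^c)\lesssim K^{-\alpha/s}$ if $\alpha<\infty$, and $\lambda(S^c)=0$ if $\alpha=\infty$. The number of level-$j$ nodes with $I_v\cap S\ne\emptyset$ is $O(K+2^{js})$.
\item[(b)] $\log|\cA_k|\lesssim H_k$, where $H_k=2^{kd}$ for $k\le k_0$ and $H_k=K(k-k_0)^2+2^{ks}$ for $k>k_0$.
\item[(c)] Suppose that probability measures $\mu,\mu'$ and numbers $V_k\ge0$ satisfy $\mu(E)\le4\mu'(E)+V_k$ for all $k$ and all $E\in\cA_k$. Then, for all $g\in\cG(2b)$,
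\[
\|g\|_\mu^2\lesssim\|g\|_{\mu'}^2+\sum_{k\ge0}2^{-2k\beta}V_k+K^{-2\beta/d}\mu(S^c).
\]
\end{enumerate}
\end{lemma}

The next lemma says how much of a set the participants can miss. Its proof splits each client's density at a threshold, a device known from importance and rejection sampling \citep{cd,bp}. The part below the threshold is controlled point by point, at no entropy cost.

\begin{lemma}[Coverage]\label{coverage}
Let Assumption~\ref{a3} hold with $D>0$. There is a random set $U\subseteq\cX$, determined by $\theta_1,\dots,\theta_m$, such that
\[
\E\lambda(U)\lesssim\omega(1)\exp\big(-m^{s/(2\beta+s)}\big).
\]
Moreover, there is a constant $c_2$ such that, for every Borel set $E$, $H\ge1$ and $u>0$,
\[
\prob\Big(\lambda(E\setminus U)>4\lp(E)+c_2\,\omega(H)(1+u/H)\Big)\le e^{-u}.
\]
\end{lemma}

Together these lemmata give the central estimate.

\begin{proposition}[Norm comparison]\label{transfer}
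Under Assumptions~\ref{a2} and~\ref{a3}, there is a random variable $\Xi\ge0$, determined by $\theta_1,\dots,\theta_m$, such that
\[
\|g\|_\lambda^2\lesssim\|g\|_\lp^2+\Xi\quad\text{for all }g\in\cG(2b),\qquad \E\Xi\lesssim\Phi.
\]
For $1\le u\le m^{s/(2\beta+s)}$, we have $\Xi\lesssim\Phi+\omega(1)(u+\one\{d=2\beta\}\log m)$ with probability at least $1-2e^{-u}$.
\end{proposition}

In the opposite direction, a crude bound for one set is enough.

\begin{lemma}\label{oneset}
Under Assumption~\ref{a3}, every Borel set $E$ satisfies
\[
\|\lp(E)+\lemp(E)\|_p\lesssim\lambda(E)+p/N+p\,\omega(1)\log(em).
\]
\end{lemma}

\subsection{Approximation Error}

We use local Taylor expansions as in \citet{yarotsky}, arranged by scale in the manner of \citet{suzuki}.

\begin{lemma}\label{expansion}
There is $b=b(d,\beta,C)$ such that $\sH^\beta(C)\subseteq\cG(b)$.
\end{lemma}

\begin{lemma}\label{approx}
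Let Assumptions~\ref{a1} and~\ref{a2} hold. Put $\tau=N^{s/(2\beta+s)}$ and $K=\tau^{d/(d+s)}$, and take $S$ from Lemma~\ref{layers}. There are a tree $T^*$ with $|T^*|\lesssim\tau$ and $f^*\in\cF_{T^*}$ such that
\[
(f^*-f_0)^2\lesssim\Psi+K^{-2\beta/d}\one_{S^c}\qquad\text{on }\cX.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{part}}

Call a random variable $Z\ge0$ \emph{small} if $\E Z\lesssim\Psi$ and $\|Z\|_p\lesssim\Psi+p/N+p\,\omega(1)$ for all $p\ge1$. Take $\tau,K,S,T^*,f^*$ from Lemma~\ref{approx}. Then
\[
\tau/N=\tau^{-2\beta/s}=K^{-2\beta/d-2\beta/s}=\Psi,\qquad K^{-2\beta/d}\log(em)\lesssim1.
\]
Both $\lp(S^c)$ and $\lemp(S^c)$ have mean $\lambda(S^c)\lesssim K^{-2\beta/s}$. With Lemma~\ref{oneset}, this shows that $K^{-2\beta/d}(\lp(S^c)+\lemp(S^c))$ is small. By Lemmata~\ref{oracle} and~\ref{approx}, so is $\|\hat f-f_0\|_\lemp^2+|\hat T|/N$.

Let $V_k=\max_{E\in\cA_k}(\lp(E)-2\lemp(E))_+$. Given the $\theta_i$, the covariates are independent and $\lemp(E)$ has mean $\lp(E)$. Lemma~\ref{chernoff} and a union bound give $\|V_k\|_p\lesssim\min\{1,(H_k+p)/N\}$. Since $H_k\le K(1+k)^2+2^{ks}$, splitting the sum at $2^{ks}=\tau$ yields
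\[
\sum_k2^{-2k\beta}\|V_k\|_p\lesssim\frac{K+\tau+p}N+\tau^{-2\beta/s}\lesssim\Psi+\frac pN.
\]
By Lemma~\ref{layers}(c), there is a small $Z$ such that
\begin{equation}\label{within}
\|g\|_\lp^2\lesssim\|g\|_\lemp^2+Z\qquad\text{for all }g\in\cG(2b).
\end{equation}
By \eqref{near}, $\hat f-f_0$ is uniformly within $O(1/N)$ of a member of $\cG(2b)$. Hence $\|\hat f-f_0\|_\lp^2$ is small. Markov's inequality with $p=u$ gives the tail bound.\qed

\subsection{Proof of Theorem~\ref{main}}

Apply Proposition~\ref{transfer} to a member of $\cG(2b)$ within $O(1/N)$ of $\hat f-f_0$. This gives
\[
\|\hat f-f_0\|_\lambda^2\lesssim\|\hat f-f_0\|_\lp^2+\Xi+N^{-2}.
\]
Both claims now follow from Theorem~\ref{part}, since $u/N\le\Psi$ in the stated range of $u$.\qed

\subsection{Proof of Theorem~\ref{lower}}

The construction places rare points beside one heavy point, as in the lower bound of \citet{ehkv}. Here each rare point belongs to a single type of client.

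\begin{lemma}[Private points]\label{private}
Let $D>0$ and $1\le M\le m$. Let $z_1,\dots,z_M\in\cX$ be the centers of disjoint open balls with radii $h_j\le1$, none containing $0$. Put $\zeta=\omega(M)/8$. There is a population satisfying Assumption~\ref{a3}, with $\lambda=(1-\zeta)\delta_0+\frac\zeta M\sum_j\delta_{z_j}$, for which
\[
\inf_{\tilde f}\sup_{f_0\in\sH^\beta(C)}\E\|\tilde f-f_0\|_\lambda^2\gtrsim\frac{\omega(M)}M\sum_{j=1}^Mh_j^{2\beta}.
\]
\end{lemma}

Let $\rho=2^{-d/s}\le1/2$. Starting from $\cX$, repeatedly replace each cube by its $2^d$ corner subcubes, scaled by $\rho$. Generation $k$ consists of $2^{kd}=\rho^{-ks}$ cubes of side $\rho^k$. Let $\cZ_k$ be the set of their centers, and let $\cZ=\{0\}\cup\bigcup_k\cZ_k$. The cubes of generation $k$ cover all but at most $2^{kd}$ points of $\cZ$. Choosing $k$ with $\rho^k\le\epsilon<\rho^{k-1}$ shows that $2^{d+1}\epsilon^{-s}$ balls of radius $\epsilon$ cover $\cZ$. So every law on $\cZ$ satisfies Assumption~\ref{a2}.

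It suffices to obtain each term of $\Psi+\Phi$ separately. For the terms of $\Phi$ we may assume $D>0$. We use the properties \eqref{omega} of $\omega$.

\emph{The terms $\omega(1)$ and $m^{-2\beta/s}\omega(m)$.} Apply Lemma~\ref{private} to $\cZ_k$, with $M=2^{kd}$ and $h_j=\rho^k/2$. The resulting bound is $M^{-2\beta/s}\omega(M)$. Take first $k=0$, and then the largest $k$ with $2^{kd}\le m$.

\emph{The logarithm when $s=2\beta<d$.} We may assume $m\ge4$. Now $\rho<1/2$, and the balls of radius $(1/2-\rho)\rho^i$ about the points of $\cZ_i$, $i\ge0$, are all disjoint. Use the generations $i\le k$, where $k$ is largest with $2^{kd}\le\sqrt m/2$. Then $M\le\sqrt m$, so $\omega(M)/M\ge\omega(1)/2$. Also $\sum_jh_j^{2\beta}\asymp\sum_{i\le k}2^{id}\rho^{is}=k+1\gtrsim\log m$.

\emph{The term $K_*^{-2\beta/d}\omega(K_*)$.} For $\alpha=\infty$ this is $\omega(1)$. Otherwise divide $\cX$ into $M=\lfloor K_*^{1/d}\rfloor^d\ge2^{-d}K_*$ equal cubes and use their centers, with $h_j=M^{-1/d}/2$. Lemma~\ref{private} gives the required bound, and it remains to check Assumption~\ref{a2}. We have $\zeta\le\omega(K_*)\le M^{-\alpha/s}$. If $\epsilon^\alpha\ge\zeta$, one ball at $0$ is enough. If $\epsilon^\alpha<\zeta$, then $M\le\epsilon^{-s}$, and $M+1\le2\epsilon^{-s}$ balls are enough.

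\emph{The term $\Psi$.} Let every client be uniform on $\cZ_k$, where $k$ is least with $M=2^{kd}\ge N^{s/(2\beta+s)}$. Use the functions \eqref{bumps} with $h_j=\rho^k/2$. If two sign vectors differ in one place, the KL divergence between the corresponding laws of the data is $O(NM^{-1-2\beta/s})=O(1)$. The two errors of any test between laws $P$ and $Q$ sum to at least $e^{-\KL(P,Q)}/2$. Assouad's lemma \citep[Chapter~2]{tsybakov} therefore gives a risk of order at least $M^{-2\beta/s}\asymp\Psi$.

\emph{The deviation term.} Let $a=u/(2m)$ and $w=(D\wedge1)/4$, and let $z$ be the center of $\cX$. A client has law $(1-w)\delta_0+w\delta_z$ with probability $a$, and law $\delta_0$ otherwise. The respective KL divergences from $\lambda$ are at most $w\log(1/a)$ and $2wa\le w$. So, for $D>0$, $\E e^{\varrho/D}\le a^{3/4}+e^{1/4}<2$. With probability $(1-a)^m\ge e^{-u}$, no client of the first kind participates. On this event a uniformly random sign of a bump at $z$ is independent of the data. The error is then at least of order $wa\asymp u\,\omega(1)$ with conditional probability at least $1/2$.\qed

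\section{Discussions and Conclusion}\label{discussion}

The minimax risk on nonparticipating clients is the sum of a regression rate in $mn$ and an extrapolation rate in $m$. Heterogeneity affects only the second, and one estimator is optimal for all heterogeneity levels and intrinsic dimensions.

Our upper bounds use the constraint \eqref{near}, which controls the network away from the data. We do not claim that unconstrained least squares over $\mathcal{RN}(L,W,B,R)$ attains the same rate. The smoothness is assumed known, the constants depend on $d$, and optimization and communication costs are not analyzed. Heterogeneity measured in Wasserstein distance is not treated here.

\appendix

\section{Proofs from Section~\ref{results}}

\subsection{Proof of Corollary~\ref{explicit}}
For fixed $D$, we have $\omega(1)\asymp1/m$ and $\omega(m)\asymp1/\log(em)$. Also $\omega(K)\asymp K/m$ for $K\le m^{1-c}$, for any fixed $c>0$. When $\alpha=2\beta$, this gives $K_*\asymp m^{s/(2\beta+s)}$. When $\alpha=\infty$, $K_*=1$. Substitute in \eqref{Phi}.\qed

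\subsection{Proof of Corollary~\ref{full}}
The class contains the function $f^*$ of Lemma~\ref{approx}. By Lemma~\ref{netcover}, it has a uniform $1/N$-net $\{f_l\}$ of log-cardinality $O(N\Psi\log^32N)$. In the notation of Appendix~\ref{pforacle}, let $\Pi_l$ be the projection onto the span of $f_l-f^*$. A union bound gives $\E\max_l|\Pi_l\varepsilon|^2\lesssim N\Psi\log^32N$. Choose $f_l$ within $1/N$ of $\tilde f$. The least squares property gives
\[
|\tilde f-f_0|^2\le|f^*-f_0|^2+2|\Pi_l\varepsilon|\big(|\tilde f-f^*|+1\big)+\frac2N\sum_{i,j}|\varepsilon_{ij}|.
\]
By the AM--GM inequality and Lemma~\ref{approx}, $\E\|\tilde f-f_0\|_\lemp^2\lesssim\Psi\log^32N$. Since $\tilde f$ satisfies \eqref{near}, inequality \eqref{within} and Proposition~\ref{transfer} finish the proof.\qed

\section{Proofs from Section~\ref{proofs}}

\subsection{Proof of Lemma~\ref{oracle}}\label{pforacle}
Identify a function with its vector of values at the $x_{ij}$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^N$. Let $\Pi_T$ project onto the span of $\cF_T\cup\{f^*\}$, whose dimension is $d_T\le c(d,\beta)(|T|+1)$. The unit sphere of this span has a $1/2$-net of size at most $5^{d_T}$. So, given the covariates,
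\[
\prob\big(|\Pi_T\varepsilon|^2>8\sigma^2(d_T\log5+u)\big)\le e^{-u}.
\]
A tree is specified by listing which level-$0$ nodes it contains and, in breadth-first order, which children of each of its nodes it contains. Hence at most $2^{2^d(j+1)}$ trees have $j$ nodes. A union bound yields $c_0(d,\beta)$ and $\xi\ge0$, with $\|\xi\|_p\lesssim p$, such that $|\Pi_T\varepsilon|^2\le c_0\sigma^2(|T|+\xi)$ for all $T$. By \eqref{erm},
\[
|\hat f-f_0|^2+\kappa|\hat T|\le|f^*-f_0|^2+\kappa|T^*|+2\langle\varepsilon,\hat f-f^*\rangle.
\]
The last term is at most
\[
4|\Pi_{\hat T}\varepsilon|^2+\tfrac14|\hat f-f^*|^2\le\tfrac\kappa2(|\hat T|+\xi)+\tfrac12|\hat f-f_0|^2+\tfrac12|f^*-f_0|^2.
\]
Rearrange and divide by $N$.\qed

\subsection{Proof of Lemma~\ref{layers}}
(a) For $j\ge1$, let $S_j$ be a union of at most $A2^{js}$ balls of radius $2^{-j}$ with $\lambda(S_j^c)\le2^{-j\alpha}$. Let $l\ge1$ be least with $2^{ls}\ge K$, and put $S=\cX\cap\bigcap_{j\ge l}S_j$. Summing over $j$ gives the bound on $\lambda(S^c)$. A ball of radius at most $2^{-j}$ meets $O(1)$ sets $I_v$ of level $j$. The inclusion $S\subseteq S_{j\vee l}$ then gives the node count.

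(b) Put $t_k=c_12^{-k\beta}$. Given $g\in\cG(2b)$, form $g_k$ by deleting the levels above $k$ and rounding each level-$j$ coefficient to a multiple of $2^{-k\beta}2^{j-k}$. If $c_1$ is large enough, then $\|g\|_\infty\le t_0$ and $\|g-g_k\|_\infty\le t_k$. A rounded level-$j$ coefficient takes at most $e^{O(1+k-j)}$ values.

Let $X_k=\cX$ for $k\le k_0$ and $X_k=S$ for $k>k_0$. Define
\[
E_k(g)=X_k\cap\{|g_k|>2t_k\},\qquad\cA_k=\{E_k(g):g\in\cG(2b)\}.
\]
Only nodes with $I_v\cap X_k\neq\emptyset$ affect $E_k(g)$. For $k\le k_0$ we get $\log|\cA_k|\lesssim\sum_{j\le k}(1+k-j)2^{jd}\lesssim2^{kd}$. For $k>k_0$ we get
\[
\log|\cA_k|\lesssim\sum_{j\le k_0}(1+k-j)2^{jd}+\sum_{k_0<j\le k}(1+k-j)(K+2^{js})\lesssim H_k.
\]

(c) The $t_k$ decrease geometrically and $|g|\le t_0$. So, pointwise,
\begin{equation}\label{cake}
g^2\lesssim\sum_kt_k^2\one\{|g|>9t_k\},\qquad\sum_kt_k^2\one\{|g|>t_k\}\le\sum_kt_k|g|\one\{|g|>t_k\}\lesssim g^2.
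\end{equation}
Also $X_k\cap\{|g|>9t_k\}\subseteq E_k(g)\subseteq\{|g|>t_k\}$. Therefore
\[
\mu(|g|>9t_k)\le4\mu'(|g|>t_k)+V_k+\one\{k>k_0\}\mu(S^c).
\]
Multiply by $t_k^2$ and sum over $k$.\qed

\subsection{Proof of Lemma~\ref{coverage}}
Let $q_\theta(x)$ be a jointly measurable density, with respect to $\lambda$, of the absolutely continuous part of $\lambda_\theta$. For $r>1$, define the nonnegative measure $\mu_\theta=\lambda_\theta-(q_\theta\wedge r)\lambda$. We claim that
\begin{equation}\label{mass}
\mu_\theta(\cX)\le\min\Big\{\TV(\lambda_\theta,\lambda),\frac{\KL(\lambda_\theta,\lambda)}{\log r}\Big\},\qquad\lambda(q_\theta<1/2)\le7\varrho(\theta).
\end{equation}
For TV, this follows from $\TV=1-\int(q_\theta\wedge1)\,d\lambda=\int(1-q_\theta)_+\,d\lambda$. If KL is finite, there is no singular part and $\KL=\int\varphi(q_\theta)\,d\lambda$, where $\varphi(y)=y\log y-y+1$. The claim then follows from $\varphi(y)\ge(y-r)_+\log r$ and from $\varphi\ge1/7$ on $[0,1/2]$. For finite $D$, Assumption~\ref{a3} gives $\E\varrho\le D$ and $\prob(\varrho>t)\le2e^{-t/D}$.

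Now fix $\gamma=\beta/(2\beta+s)$ and $r=(em)^\gamma$. For either divergence, $\mu_\theta(\cX)\le\min\{1,\varrho(\theta)/(\gamma\ell)\}$. Put $Y_i(x)=q_{\theta_i}(x)\wedge r$ and
\[
G=\{x:\E Y_1(x)\ge1/2\},\qquad U=\Big\{x\in G:\sum_iY_i(x)<m/4\Big\}.
\]

\emph{The mass of $U$.} If $x\in U$, then $Y_i(x)<1/2$ for at least half of the indices. Hence, for $x\in G$,
\[
\one\{x\in U\}\le\frac2m\sum_i\one\{Y_i(x)<1/2\}\,\one\Big\{\sum_{j\ne i}Y_j(x)<m/4\Big\}.
\]
The two events in each summand are independent. By \eqref{mgf}, the second has probability at most
\[
\exp\Big(\frac m{4r}-\frac{(1-e^{-1})(m-1)}{2r}\Big)\le2e^{-m/(16r)}.
\]
Integrating over $x$ and using \eqref{mass} gives $\E\lambda(U)\le28(D\wedge1)e^{-m/(16r)}$. The first claim follows, because $m/r\ge m^{1-\gamma}/e$, $s/(2\beta+s)=1-2\gamma$ and $(D\wedge1)/m\le\omega(1)$.

\emph{The part of $E$ inside $G$.} On $G\setminus U$, the measure $\lp$ dominates $\lambda/4$. So $\lambda((E\cap G)\setminus U)\le4\lp(E\cap G)$.

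\emph{The part of $E$ outside $G$.} Let $E'=E\setminus G$. By the definition of $G$,
\[
\E\mu_\theta(E')=\lambda(E')-\int_{E'}\E Y_1(x)\,d\lambda(x)\ge\lambda(E')/2.
\]
If $H>m$, this already gives $\lambda(E')\le2\E\mu_\theta(\cX)\le2\omega(H)/\gamma$.

Suppose that $H\le m$. Put $h=m\omega(H)/H\le1$ and $Z_i=\min\{\mu_{\theta_i}(E'),h/\gamma\}$. If $h=1$, the truncation has no effect. If $h<1$, then $h=(D/\ell)\log(em/H)$, and the truncation reduces the mean by at most
\[
\frac1{\gamma\ell}\,\E\Big(\varrho-D\log\frac{em}H\Big)_+\le\frac{2DH}{\gamma\ell em}\le\frac{\omega(H)}\gamma.
\]
By Lemma~\ref{chernoff} and $Z_i\le\lambda_{\theta_i}(E')$, with probability at least $1-e^{-u}$,
\[
\lambda(E')\le2\E Z_1+\frac{2\omega(H)}\gamma\le4\lp(E')+\frac{4hu}{\gamma m}+\frac{2\omega(H)}\gamma.
\]
Adding the two parts proves the lemma with $c_2=4/\gamma$.\qed

\subsection{Proof of Proposition~\ref{transfer}}
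If $D=0$, then $\lp=\lambda$ almost surely. So let $D>0$. For $\alpha<\infty$, let $K\ge1$ be the unique solution of $\omega(K)=K^{-\alpha/s}$. For $\alpha=\infty$, let $K=1$. In both cases $K\wedge m=K_*$, and the set $S$ of Lemma~\ref{layers} has $\lambda(S^c)\lesssim\omega(K)$.

Put $V_k=\max_{E\in\cA_k}(\lambda(E\setminus U)-4\lp(E))_+$. Lemma~\ref{coverage} with $H=H_k$, a union bound and $\omega(H)/H\le\omega(1)$ give $\|V_k\|_p\lesssim\omega(H_k)+p\,\omega(1)$. Apply Lemma~\ref{layers}(c) with the numbers $V_k+\lambda(U)$. The comparison of norms then holds with
\[
\Xi=\lambda(U)+Z,\qquad Z=\sum_k2^{-2k\beta}V_k+K^{-2\beta/d}\omega(K).
\]
For $k>k_0$, \eqref{omega} gives $\omega(H_k)\le(k-k_0)^2\omega(K)+\omega(2^{ks})$. Also $K^{-2\beta/d}\omega(K)\lesssim2^{-2k_0\beta}\omega(2^{k_0d})$. By Lemma~\ref{sums}, and in its notation,
\[
\|Z\|_p\lesssim\Gamma_d(K)+\Gamma_s(\infty)+p\,\omega(1)\lesssim\Phi+\omega(1)\big(p+\one\{d=2\beta\}\log m\big).
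\]
Markov's inequality, applied to $\lambda(U)$ and to $Z^u$, gives the tail bound. Taking $p=1$ gives $\E\Xi\lesssim\Phi$ if $d\ne2\beta$.

\paragraph{The case $d=2\beta$} Write $\omega_1=\omega(1)$. We construct a second choice of $\Xi$, with mean $O(\omega_1)$. The minimum of the two choices then has all the stated properties.

\emph{Step 1: a bound on each cube.} Consider the nested partitions of $\cX$ into dyadic cubes. A cube $Q$ of level $k$ has volume $|Q|=2^{-kd}\asymp t_k^2$. For $g\in\cG(2b)$, put $h_Q=1+\sup_Q|g|/t_k$, and call $Q$ \emph{active} if $h_Q>10$.

On $Q$, the levels $0,\dots,k$ of $g$ sum to a polynomial of degree less than $\beta+d$. In coordinates that map $Q$ to the unit cube, round its coefficients to multiples of $2^{-k\beta}$. For $c_1$ large enough, the result $P_Q$ satisfies $|g-P_Q|\le t_k$ on $Q$, and so $\sup_Q|P_Q|\le h_Qt_k$. For $i\ge1$, at most $e^{O(i)}$ rounded polynomials $P$ have $\sup_Q|P|\le2^it_k$. Apply Lemma~\ref{coverage} with $H=1$ to the sets $Q\cap\{|P|>2t_k\}$, and take a union bound over $P$ and $i$. We obtain random variables $\xi_Q\ge0$, not depending on $g$, with $\prob(\xi_Q>u)\le e^{-u}$, such that for every $g$ and every active $Q$,
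\begin{equation}\label{local}
\lambda\big((Q\setminus U)\cap\{|g|>9t_k\}\big)\lesssim\lp\big(Q\cap\{|g|>t_k\}\big)+\omega_1(\log h_Q+\xi_Q).
\end{equation}
For inactive $Q$ the left side is zero.

By equivalence of norms on polynomials, there is $i_0=i_0(d,\beta)\ge1$ such that $|P_Q|\ge\frac12\sup_Q|P_Q|$ on some cube $i_0$ generations below $Q$. If $Q$ is active, then $|g|\ge(h_Q/2-2)t_k\ge h_Qt_k/4>t_k$ on that cube. Let $l_Q$ be the least value of $\lambda(Q')/\omega_1$ over the cubes $Q'$ that lie $i_0$ generations below $Q$. By \eqref{cake},
\begin{equation}\label{gain}
\omega_1\sum_{Q\text{ active}}|Q|h_Ql_Q\lesssim\sum_kt_k\int|g|\one\{|g|>t_k\}\,d\lambda\lesssim\|g\|_\lambda^2.
\end{equation}

\emph{Step 2: a packing estimate.} Fix $M\ge1$; no implied constant below depends on $M$. Call $Q$ \emph{light} if $\lambda(Q)\le M\omega_1$, \emph{full} if $l_Q>M$, and \emph{porous} otherwise. These classes depend only on $\lambda$. The maximal light cubes are disjoint, so $\sum_{Q\text{ light}}|Q|\lambda(Q)\le2M\omega_1$. With \eqref{cake} and \eqref{local}, this gives
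\begin{equation}\label{critical}
\|g\|_\lambda^2\lesssim\|g\|_\lp^2+\lambda(U)+M\omega_1+\omega_1\sum_{Q\text{ active, not light}}|Q|(\log h_Q+\xi_Q).
\end{equation}

For any $a>0$, the volumes of the cubes with $l_Q\le a<\lambda(Q)/\omega_1$ sum to $O(1)$. Indeed, each such cube contains, at most $i_0$ generations below it, a maximal cube of mass at most $a\omega_1$. These maximal cubes are disjoint, and each is used at most $i_0$ times.

Taking $a=M$ shows that the volumes of the porous cubes sum to $O(1)$. Since $\lambda(Q)\ge2l_Q\omega_1$, taking $a=2^{j+1}M$ shows the same for the cubes with $2^jM<l_Q\le2^{j+1}M$, for each $j\ge0$. Hence
\[
Z'=\sum_{Q\text{ not light}}|Q|(\xi_Q-l_Q/M)_+\quad\text{satisfies}\quad\E Z'\le\sum_{Q\text{ not light}}|Q|e^{-l_Q/M}\lesssim1.
\]
By \eqref{gain}, the terms $\xi_Q$ contribute $O(\omega_1Z'+\|g\|_\lambda^2/M)$ to \eqref{critical}.

\emph{Step 3: the terms $\log h_Q$.} A full cube has $\log h_Q\le h_Ql_Q/M$. By \eqref{gain}, the active full cubes contribute $O(\|g\|_\lambda^2/M)$.

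From a porous cube $Q$, pass to parents for as long as they are porous. Let $R$ be the last cube reached, $i\ge0$ generations above $Q$. Then $h_Q\le2^{i\beta}h_R$. Every porous cube has a light cube $i_0$ generations below it. So the cubes $Q$ with given $R$ and $i$ have total volume at most $(1-2^{-i_0d})^{\lfloor i/i_0\rfloor}|R|$. It follows that
\[
\sum_{Q\text{ porous}}|Q|\log h_Q\lesssim\sum_R|R|(1+\log h_R).
\]
If $R=\cX$, then $h_R\le2$. Otherwise its parent $R^+$ is neither light nor porous, hence full, and
\[
\log h_R\le\log(10\cdot2^\beta)+\one\{R^+\text{ active}\}\,h_{R^+}l_{R^+}/M.
\]
By Step 2 and \eqref{gain}, the porous cubes contribute $O(\omega_1+\|g\|_\lambda^2/M)$.

We have shown that, for a constant $c\ge1$ independent of $M$,
\[
\|g\|_\lambda^2\le c\big(\|g\|_\lp^2+\lambda(U)+\omega_1(M+Z')+\|g\|_\lambda^2/M\big).
\]
Take $M=2c$ and $\Xi=\lambda(U)+\omega_1(M+Z')$.\qed

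\subsection{Proof of Lemma~\ref{oneset}}
Lemma~\ref{chernoff}, applied given the $\theta_i$, yields $\|\lemp(E)\|_p\le2\|\lp(E)\|_p+p/N$. It remains to bound $\lp(E)$ when $D>0$. Let $Y_i=(\lambda_{\theta_i}(E)-e\lambda(E))_+$. Then $\E Y_i\le\lambda(E)$, and \eqref{mass} with $r=e$ gives $Y_i\le1\wedge\varrho(\theta_i)$. Put $h=\min\{1,D\log(em)\}$, so that $h\le m\omega(1)\log(em)$. By Lemma~\ref{chernoff},
\[
\Big\|\sum_i(Y_i\wedge h)\Big\|_p\le2m\lambda(E)+hp.
\]
If $h=1$ we are done. Otherwise $D\le h$ and $\E e^{(Y_i-h)_+/D}\le1+2/(em)$. So $\prob(\sum_i(Y_i-h)_+>D(1+u))\le e^{-u}$, and this remainder has $p$-th norm at most $2hp$.\qed

\subsection{Proof of Lemma~\ref{expansion}}
Let $f\in\sH^\beta(C)$. For $v=(k,z)$, let $P_v$ be its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x_v=2^{-k}z$. The hat functions $\phi_{v,0}$ of each level sum to one on $\cX$. So $f_k=\sum_{v\text{ of level }k}\phi_{v,0}P_v$ converges uniformly to $f$.

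A hat function $\phi_{v',0}$ of level $k-1$ is multilinear on each dyadic cube of level $k$. It therefore equals $\sum_v\phi_{v',0}(x_v)\phi_{v,0}$, with $v$ ranging over level $k$. Consequently
\[
f_k-f_{k-1}=\sum_v\phi_{v,0}\sum_{v'}\phi_{v',0}(x_v)(P_v-P_{v'}).
\]
By Taylor's theorem, the inner polynomial is $O(C2^{-k\beta})$ on $I_v$. In the variable $2^kx-z$, the set $I_v$ contains an open unit cube with a corner at the origin. By equivalence of norms, the coefficients of the polynomial in that variable are $O(C2^{-k\beta})$. The level-$0$ coefficients are at most $C$. Summing the differences gives the expansion.\qed

\subsection{Proof of Lemma~\ref{approx}}
Let $k_1=\lfloor s^{-1}\log_2\tau\rfloor$, so that $k_0\le k_1\le J$. Let $T^*$ consist of all nodes of level at most $k_0$, together with the nodes of level at most $k_1$ for which $I_v$ meets $S$. This is a tree. By Lemma~\ref{layers}(a), $|T^*|\lesssim K(1+k_1)+2^{k_1s}\lesssim\tau$.

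Restrict the expansion of $f_0$ to $T^*$. The error is $O(2^{-k_1\beta})=O(\sqrt\Psi)$ on $S$, and $O(2^{-k_0\beta})=O(K^{-\beta/d})$ everywhere. Replacing $\phi_\nu$ by $\tilde\phi_\nu$ adds $O(1/N)$.\qed

\subsection{Proof of Lemma~\ref{private}}
Put $a=M/m$ and $w=2\zeta/a=\frac14\min\{1,(D/\ell)\log(e/a)\}$. The client types are $0,\dots,M$. Type $j\ge1$ has probability $1/(2m)$ and law $(1-w)\delta_0+w\delta_{z_j}$. Type $0$ has the remaining probability and law $\delta_0$. The mixture is the stated $\lambda$.

For type $0$, the KL divergence is $-\log(1-\zeta)\le2\zeta$ and the TV distance is $\zeta$. For type $j\ge1$, since $w\ge\zeta$, they are at most $w\log(2m)$ and $w$. In either case $\varrho(0)\le aw$ and $\varrho(j)\le\ell w$. As $a\log(e/a)\le1$, we obtain for finite $D$
\[
\E e^{\varrho/D}\le e^{1/4}+\frac a2\Big(\frac ea\Big)^{1/4}\le\frac32e^{1/4}<2.
\]
So Assumption~\ref{a3} holds.

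Let $\chi$ be smooth and supported in $(-1,1)^d$, with $\chi(0)=1$. For signs $\varsigma\in\{-1,1\}^M$, put
\begin{equation}\label{bumps}
f_\varsigma(x)=c\sum_j\varsigma_jh_j^\beta\,\chi\Big(\frac{x-z_j}{h_j}\Big).
\end{equation}
The summands have disjoint supports and uniformly bounded H\"older norms. At most two of them contribute to any difference quotient. So $f_\varsigma\in\sH^\beta(C)$ for a small constant $c=c(d,\beta,C)$.

Draw the signs uniformly. With probability $(1-\frac1{2m})^m\ge\frac12$, no client of type $j$ participates. On this event the data are independent of $\varsigma_j$, so the conditional mean squared error at $z_j$ is at least $c^2h_j^{2\beta}$. Multiply by $\lambda(\{z_j\})=\zeta/M$ and sum over $j$.\qed

\section{Auxiliary Results}

\subsection{Supporting Results From the Literature}

\begin{lemma}[\citealp{yarotsky}; \citealp{sh}, Lemma A.3]\label{mult}
For fixed $r$ and any $\eta\in(0,1/2]$, the product of $r$ numbers in $[0,1]$ can be computed to accuracy $\eta$ by a ReLU network with bounded width, bounded weights and depth $O(\log(1/\eta))$.
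\end{lemma}

This applies to $\phi_\nu$ on all of $\mathbb R^d$, because $\phi_\nu$ is a signed sum of boundedly many products of the piecewise linear functions $(1-|x_l|)_+$ and $(\pm x_l)_+\wedge1$.

\begin{lemma}[\citealp{sh}, Lemma 5; \citealp{ni}, Lemma 21]\label{netcover}
For $L,W,B\ge1$ and $\epsilon\le1$, the logarithm of the uniform $\epsilon$-covering number of $\mathcal{RN}(L,W,B,R)$ is $O(WL\log(2LBW/\epsilon))$.
\end{lemma}

\subsection{Additional Lemmata}

We use the following facts for $Z\ge0$ throughout. If $\prob(Z>a+a'u)\le e^{-u}$ for all $u>0$, then $\|Z\|_p\le a+a'p$. Conversely, $\prob(Z>e\|Z\|_u)\le e^{-u}$ for $u\ge1$.

\begin{lemma}[Chernoff bounds]\label{chernoff}
Let $Y$ be a sum of independent random variables with values in $[0,h]$. Each of the events $\{\E Y>2Y+2hu\}$ and $\{Y>2\E Y+hu\}$ has probability at most $e^{-u}$.
\end{lemma}

\begin{proof}
Convexity and independence give, for real $t$,
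\begin{equation}\label{mgf}
\E e^{tY/h}\le\exp\big((e^t-1)\E Y/h\big).
\end{equation}
Apply Markov's inequality with $t=-1$ and with $t=1$.
\end{proof}

The function $\omega$ is continuous. It is nondecreasing, because $x\log(e/x)$ increases on $(0,1]$, and $\omega(H)/H$ is nonincreasing. Hence, for $H,H',c\ge1$,
\begin{equation}\label{omega}
\omega(H)\le\omega(cH)\le c\,\omega(H),\qquad\omega(H+H')\le\omega(H)+\omega(H').
\end{equation}

\begin{lemma}\label{sums}
For $a\in\{s,d\}$ and $K\in[1,\infty]$, let $\Gamma_a(K)=\sum_{k\ge0:\,2^{ka}\le K}2^{-2k\beta}\omega(2^{ka})$ and $M=K\wedge m$. Then
\[
\Gamma_a(K)\lesssim\begin{cases}\omega(1),&a<2\beta,\\ \omega(1)\log(em),&a=2\beta,\\ M^{-2\beta/a}\omega(M),&a>2\beta.\end{cases}
\]
\end{lemma}

\begin{proof}
Write $H=2^{ka}$, so that the summand is $H^{-2\beta/a}\omega(H)$. The first case follows from $\omega(H)\le H\omega(1)$. In the other cases, terms with $H>m$ occur only if $M=m$, and they sum to $O(m^{-2\beta/a}\omega(m))$. If $a=2\beta$, this is $O(\omega(1))$, and each of the $O(\log em)$ remaining terms is at most $\omega(1)$.

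Finally let $a>2\beta$ and $H\le M$. Since $\log(em/H)\le\log(em/M)(1+\log(M/H))$,
\[
H^{-2\beta/a}\omega(H)\le M^{-2\beta/a}\omega(M)\,(H/M)^{1-2\beta/a}\big(1+\log(M/H)\big).
\]
The product of the last two factors has a bounded sum over $H=2^{ka}\le M$.
\end{proof}

\end{document}
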